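# Dimension conditions on exhaustions for the convergence of greedy expansions with prescribed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** A greedy expansion with prescribed coefficients $c_n$ in a real Hilbert space may diverge already for $c_n\asymp n^{-1/2}$. Ar. R. Valiullin and Al. R. Valiullin introduced a variant in which the $n$th element is selected from a set $D_n$, where the sets $D_n$ exhaust the dictionary. We ask whether a slow exhaustion can compensate for large coefficients. For symmetric dictionaries and weakness parameter 1 we show that it can. For every positive sequence $c_n\to0$ with $\sum c_n=\infty$ there is a sequence $d_n\to\infty$, depending only on the coefficients, such that $\dim\operatorname{span}D_n\le d_n$ guarantees convergence. For regular coefficients (for instance, convex ones with $c_{n+1}/c_n\to1$) we describe all such sequences $d_n$. For $c_n=n^{-1/2}$ the criterion is $\liminf d_n/\ln n=0$. For $c_n=n^{-\alpha}$, $0<\alpha<\frac12$, it is $\liminf\big(d_n-\frac{\ln\ln n}{\ln(1/\alpha-1)}\big)=-\infty$. For regular coefficients we also determine which decay of the Kolmogorov widths of a dictionary guarantees the convergence of ordinary greedy expansions.

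**Keywords:** greedy expansion, prescribed coefficients, Hilbert space, exhaustion, Kolmogorov width, convergence

**MSC 2020:** 41A58, 41A65, 41A46

## 1 Introduction

Greedy expansions with prescribed coefficients go back to V. N. Temlyakov [1,2]. The subject of this paper is their modification proposed by Ar. R. Valiullin and Al. R. Valiullin [4, Section 5], in which only a part of the dictionary is searched at each step.

**Definition 1.1.** Let $H$ be a real Hilbert space. A *dictionary* is a set $D=-D$ of unit vectors whose span is dense in $H$. An *exhaustion* of $D$ is a sequence of non-empty symmetric sets $D_1\subset D_2\subset\dots$ whose union is $D$. Given $f\in H$ and positive numbers $c_n$, put $r_0=f$, and for $n\in\mathbb N$ select $e_n\in D_n$ and define $r_n$ so that
$$(r_{n-1},e_n)=\sup_{e\in D_n}(r_{n-1},e),\qquad r_n=r_{n-1}-c_ne_n.$$
Every series $\sum_{n=1}^\infty c_ne_n$ obtained in this way is a *realization of the greedy expansion* of $f$ in the exhaustion $\{D_n\}$. If $D_n=D$ for all $n$, we call the expansion *ordinary*.

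A realization converges to $f$ exactly when $r_n\to0$. Throughout the paper we assume that
$$c_n\to0,\qquad S_n:=c_1+\dots+c_n\to\infty. \tag{1}$$

Ordinary expansions converge if $\sum c_n^2<\infty$ (see [1–3]) or if $c_n=o(n^{-1/2})$ [4, Theorem 2.2]. They may diverge if $c_n\asymp n^{-1/2}$ [4, Theorem 2.1]. Oliaro, Tomatis, Valiullin and Valiullin [5], extending a result of [3], showed that (1) alone suffices in finite-dimensional spaces. They proved the same for orthonormal bases and some related dictionaries.

Exhaustions were introduced in [4] to make the selection of $e_n$ constructive, and convergence was proved for them under the same condition $c_n=o(n^{-1/2})$ [4, Theorem 5.1]. (For truncated dictionaries in other greedy algorithms, see [6].) The growth of the sets $D_n$ plays no role in that theorem. However, an expansion in a slowly growing exhaustion should resemble a finite-dimensional one. This suggests a question that, to our knowledge, has not been considered: *can a slow exhaustion restore convergence, and how slow must it be?*

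It is not obvious that any rate can serve for all dictionaries, since the elements of $D_n$ may be arbitrarily close to linearly dependent. We show that such a rate always exists, and for regular coefficients we find it exactly.

## 2 Main results

Let
$$c_n^*=\max_{k\ge n}c_k,\qquad \gamma=\inf_n c_n^*S_n.$$
If $\gamma=0$, no restriction on the exhaustion is needed (Remark 4.4). So suppose that $\gamma>0$. For $0<\delta\le\gamma/4$ define
$$n_0=1,\qquad T_j=S_{n_j},\qquad n_{j+1}=\min\{n:\ c_n^*T_j\le\delta\}.$$
Then
$$T_{j+1}\ge\frac{\gamma}{c^*_{n_{j+1}}}\ge\frac\gamma\delta\,T_j\ge4T_j. \tag{2}$$
In particular, the numbers $n_j$ strictly increase. The answer to our question is given by their counting function
$$N_\delta(n)=\max\{j:\ n_j\le n\}.$$

We call $\{c_n\}$ *regular* if it is non-increasing and
$$A_n:=c_n-c_{n+1}+c_{n+2}-\dots\sim c_n/2 .$$
Since $A_n+A_{n+1}=c_n$, regularity implies $c_{n+1}/c_n\to1$. Conversely, a convex sequence with $c_{n+1}/c_n\to1$ is regular, because for it $0\le A_n-A_{n+1}\le c_n-c_{n+1}$.

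We begin with the negative result.

**Theorem 2.1.** *Let $\{c_n\}$ be a regular sequence satisfying (1), and let $\gamma>0$, $0<\delta\le\gamma/4$, $C\in\mathbb N$. Then there exist $H$, $D$ and $f\in H$ such that the ordinary greedy expansion of $f$ has a unique realization, this realization does not converge to $f$, and*
$$\dim\operatorname{span}\{e_1,\dots,e_n\}\le\max\{1,\ N_\delta(n)-C\}\qquad(n\in\mathbb N).$$
*The sets $D_n=\{\pm e_1,\dots,\pm e_n\}$ exhaust $D$, and the same series is the unique realization in this exhaustion.*

The positive result needs neither regularity nor monotonicity.

**Theorem 2.2.** *Let $\{c_n\}$ satisfy (1), and let $\gamma>0$. If a realization of a greedy expansion of $f$ in some exhaustion does not converge to $f$, then there exist $\delta\in(0,\gamma/4]$ and $C\in\mathbb N$ such that*
$$\dim\operatorname{span}\{e_1,\dots,e_n\}\ge N_\delta(n)-C\qquad(n\in\mathbb N).$$

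We say that a condition on a dictionary or its exhaustion *guarantees convergence* if, whenever it holds, all realizations for all elements $f$ converge to $f$. The two theorems immediately give a criterion.

**Corollary 2.3.** *Let $\{c_n\}$ satisfy (1), let $\gamma>0$, and let $\{d_n\}\subset\mathbb N$. The condition $\dim\operatorname{span}D_n\le d_n$ $(n\in\mathbb N)$ guarantees convergence if*
$$\sup_n\big(N_\delta(n)-d_n\big)=\infty\quad\text{for every }\delta\in(0,\gamma/4]. \tag{3}$$
*For regular $\{c_n\}$, condition (3) is also necessary.*

Condition (3) can always be met with $d_n\to\infty$. Indeed, take indices $0=k_0<k_1<\dots$ with $N_{\gamma/(4i)}(k_i)\ge2i$, and put $d_n=i$ for $k_{i-1}<n\le k_i$. Since $N_\delta(n)$ is non-decreasing in $\delta$, (3) holds. Thus, for any countable dictionary $\{\pm g_1,\pm g_2,\dots\}$, enumerated in any order, it suffices to search among $\pm g_1,\dots,\pm g_{d_n}$ at step $n$.

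**Corollary 2.4.** *The condition $\dim\operatorname{span}D_n\le d_n$ $(n\in\mathbb N)$ guarantees convergence*

1. *for $c_n=n^{-1/2}$, if and only if $\liminf d_n/\ln n=0$;*
2. *for $c_n=n^{-\alpha}$, $0<\alpha<\frac12$, if and only if $\liminf\big(d_n-\frac{\ln\ln n}{\ln\mu}\big)=-\infty$, where $\mu=\frac1\alpha-1$;*
3. *for $c_n=1/\ln(n+1)$, if and only if $\liminf(d_n-\ln^*n)=-\infty$, where $\ln^*n$ is the number of successive logarithms needed to bring $n$ to a value at most 1.*

**Proof.** These sequences are regular, and $c_nS_n\ge nc_n^2$ gives $\gamma>0$. Fix $\delta$.

In the first case $n_{j+1}\sim4n_j/\delta^2$, so $N_\delta(n)\sim\ln n/(2\ln(2/\delta))$.

In the second case $\ln n_{j+1}=\mu\ln n_j+O(1)$. Hence $\ln n_j\asymp\mu^j$ and $N_\delta(n)=\ln\ln n/\ln\mu+O(1)$.

In the third case $\ln n_{j+1}\asymp n_j/\ln n_j$. For large $j$ this gives $n_{j+1}\le e^{n_j}$ and $\sqrt{n_{j+1}}\ge e^{\sqrt{n_j}}$, so $N_\delta(n)=\ln^*n+O(1)$.

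It remains to apply Corollary 2.3. □

## 3 Proof of Theorem 2.1

The remainder will have two orthogonal components. One has constant norm and turns slowly from each vector of an orthonormal sequence to the next. A transfer of this kind is familiar from the examples of Livshitz and Temlyakov [7] for weak greedy algorithms.

The other component has norm about $c_n/2$ and nearly reverses at every step. The example of [4] also oscillates in this way, but it uses a new dimension at each step. We keep the oscillation in a fixed space by moving its direction along a "snowflake" curve. The construction of the curve is the standard one of Assouad [8].

**Lemma 3.1.** *Let $\kappa=500^{-2}$. There is a map $P:[0,\infty)\to\mathbb R^{17}$ with last coordinate $\frac1{100(1+t)}$ such that $|P(t)|\le\frac1{20}$ and*
$$\kappa|t-s|\le|P(t)-P(s)|^2\le|t-s|\qquad(|t-s|\le1). \tag{4}$$

**Proof.** For $l=0,\dots,7$ let $W_l(t)$ be the sum of $2^{-k/2}\exp(\mathrm i2^kt)$ over all $k\ge0$ with $k\equiv l\pmod 8$. Identifying $\mathbb C$ with $\mathbb R^2$, put
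$$P(t)=\tfrac1{100}\Big(W_0(t),\dots,W_7(t),\tfrac1{1+t}\Big).$$
Clearly $|P(t)|\le\frac1{20}$.

Let $0<u=|t-s|\le1$, and choose $m\ge0$ with $\frac12<2^mu\le1$. The increment of the $k$th term has modulus at most
$$2^{-k/2}\min\{2,2^ku\}\le2\cdot2^{-m/2}\,2^{-|k-m|/2}.$$
The sum of these bounds is less than $17\sqrt u$, which gives the upper estimate in (4).

The increment of the $m$th term has modulus at least $2^{-m/2}\cdot2\sin\frac14$. The other terms of the same $W_l$ contribute at most $\frac4{15}2^{-m/2}$. So the increment of this $W_l$ has modulus at least $\frac152^{-m/2}\ge\frac15\sqrt u$. □

Let $X=\mathbb R\times\mathbb R^{17}$. For $|P|,|Q|\le\frac1{20}$ let $\varphi(P,Q)<\pi/2$ be the angle between the vectors $(1,P)$ and $(1,Q)$ of $X$. We have
$$\sin^2\varphi(P,Q)=\frac{|P-Q|^2+|P|^2|Q|^2-(P,Q)^2}{(1+|P|^2)(1+|Q|^2)}$$
and $0\le|P|^2|Q|^2-(P,Q)^2\le|P|^2|P-Q|^2$. Therefore
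$$0.99\,|P-Q|^2\le\sin^2\varphi(P,Q)\le|P-Q|^2. \tag{5}$$

We work in $X\oplus\ell^2$ and denote the standard basis of $\ell^2$ by $u_0,u_1,\dots$. Put
$$\eta=\kappa/40,\qquad \sigma=\kappa\eta/3,\qquad R^2=\sigma\delta/8.$$
The main part of the construction starts at the step $M=n_J$. The asymptotic estimates below do not depend on $J$. We take $J\ge C+20$ so large that every inequality stated for large indices holds from the step $M$ on. The proof consists of five steps.

**1. The slow component.** For $j\ge1$ let $I_j=\{n:\ n_{j-1}<n\le n_j\}$ and $\omega_j=1/(T_j-T_{j-1})$. By (2),
$$1/T_j\le\omega_j\le4/(3T_j).$$
For large $j$ we have $c_{n_{j+1}}\ge\frac12c_{n_{j+1}-1}>\delta/(2T_j)$. Hence
$$\omega_j\le3c_n/\delta\qquad(n\le n_{j+1}). \tag{6}$$

Put $\theta_1=0$, and for $n\in I_j$ let
$$\theta_n=j-1+\omega_j(S_n-T_{j-1}),\qquad \Delta_n=\theta_n-\theta_{n-1}=\omega_jc_n.$$
Thus $\theta_{n_j}=j$. The numbers $\Delta_n\in(0,1]$ do not increase, and $\Delta_n=O(4^{-j})$ for $n\in I_j$.

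Define a curve on the unit sphere of $\ell^2$ by
$$U(j-1+s)=u_{j-1}\cos\tfrac{\pi s}2+u_j\sin\tfrac{\pi s}2\qquad(0\le s\le1).$$
It is Lipschitz with constant $\pi/2$. Let $z_n=R\,U(\theta_n)$. By (6), for large $n$,
$$\|z_n-z_{n-1}\|^2\le\tfrac{\pi^2}4R^2\Delta_n^2\le\sigma c_n^2\Delta_n. \tag{7}$$

**2. The size of the oscillation.** Let
$$G_n=c_n\sqrt{\eta\Delta_n(1+1/n)},\qquad \epsilon_n=(G_n^2-G_{n+1}^2)/c_n.$$
Both $G_n$ and $G_n/c_n$ strictly decrease to zero. So $\epsilon_n>0$ and
$$\sum_{k\ge n}\epsilon_k\le\frac{2G_n}{c_n}\sum_{k\ge n}(G_k-G_{k+1})=\frac{2G_n^2}{c_n}=o(c_n).$$
Put
$$a_n=\sum_{i\ge0}(-1)^i(c_{n+i}+\epsilon_{n+i}),\qquad b_n=c_n-a_n=a_{n+1}-\epsilon_n.$$
By regularity, $a_n\sim b_n\sim c_n/2$. In particular, $0<b_n<a_{n+1}$ for large $n$, and
$$a_{n+1}^2-b_n^2=\epsilon_n(a_{n+1}+b_n)\sim G_n^2-G_{n+1}^2.$$
Hence, for large $n$, we can define positive numbers $g_n$ and $\rho_n$ by
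$$g_n^2=\sum_{k\ge n}(a_{k+1}^2-b_k^2)\sim\eta c_n^2\Delta_n,\qquad \rho_n^2=b_n^2+g_n^2=a_{n+1}^2+g_{n+1}^2. \tag{8}$$

We have $\rho_n\sim c_n/2$ and $\rho_{n-1}-a_n\sim\rho_n-b_n\sim g_n^2/c_n$. Since $a_n+b_n=c_n$, it follows that
$$(\rho_{n-1}+\rho_n)^2-c_n^2\sim4\eta c_n^2\Delta_n.$$
Together with (7), this shows that for large $n$ the equation
$$4\rho_{n-1}\rho_n\sin^2\tfrac{\beta_n}2=(\rho_{n-1}+\rho_n)^2-c_n^2+\|z_n-z_{n-1}\|^2 \tag{9}$$
defines an acute angle $\beta_n$, and that
$$15\eta\Delta_n\le\sin^2\beta_n\le16.5\,\eta\Delta_n. \tag{10}$$

**3. The direction of the oscillation.** Put $t_M=0$. For $n>M$ let $t_n$ be the *largest* $t\in[t_{n-1},t_{n-1}+1]$ for which $\varphi(P(t),P(t_{n-1}))=\beta_n$. Such a $t$ exists by continuity, because at $t=t_{n-1}+1$ we have $\sin^2\varphi\ge0.99\kappa>\sin^2\beta_n$. On $[t_n,t_{n-1}+1]$ the angle is at least $\beta_n$.

Write $P_n=P(t_n)$. By (4), (5) and (10),
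$$15\eta\Delta_n\le|P_n-P_{n-1}|^2\le17\eta\Delta_n,\qquad 15\eta\Delta_n\le t_n-t_{n-1}\le\Delta_n/2. \tag{11}$$
If $M\le i<l$ and $\theta_l-\theta_i\le2$, then $t_{i+1}\le t_l\le t_i+1$. The choice of $t_{i+1}$, together with (4), (5), (10) and (11), then gives
$$|P_l-P_i|^2\ge15\eta\max\{\Delta_{i+1},\ \kappa(\theta_l-\theta_i)\}. \tag{12}$$

For $n\ge M$ define
$$x_n=(-1)^n\rho_n\frac{(1,P_n)}{\sqrt{1+|P_n|^2}}\in X,\qquad r_n=x_n+z_n.$$
Equation (9) says precisely that $\|r_{n-1}-r_n\|=c_n$. So $e_n=(r_{n-1}-r_n)/c_n$ is a unit vector for $n>M$. By (8),
$$\|r_{n-1}\|^2-\|r_n\|^2=a_n^2-b_n^2=2c_na_n-c_n^2.$$
Therefore
$$(r_{n-1},e_n)=a_n,\qquad(r_n,e_n)=-b_n. \tag{13}$$

**4. The greedy property.** We claim that
$$|(r_n,e_k)|<a_{n+1}\qquad(n\ge M,\ k>M,\ k\ne n+1). \tag{14}$$
For $k=n$ this follows from (13). Let $k\notin\{n,n+1\}$, and write $e_k=e_k'+e_k''$ with $e_k'\in X$ and $e_k''\in\ell^2$. Put
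$$\Theta=\max\{|\theta_n-\theta_{k-1}|,\ |\theta_n-\theta_k|\}.$$
Let $\Theta^*=\Theta$ if $\Theta\le2$, and $\Theta^*=0$ otherwise.

First we show that
$$|(z_n,e_k'')|\le\sigma c_n\Theta^*. \tag{15}$$
Let $n\in I_i$ and $k\in I_j$. Then $z_n\in\operatorname{span}\{u_{i-1},u_i\}$ and $e_k''\in\operatorname{span}\{u_{j-1},u_j\}$, so the inner product vanishes if $|i-j|\ge2$. Otherwise $\Theta\le2$ and $n\le n_{j+1}$. Since $e_k''$ is orthogonal to $z_{k-1}+z_k$, (6) gives
$$|(z_n,e_k'')|=\Big|\Big(z_n-\frac{z_{k-1}+z_k}2,\ e_k''\Big)\Big|\le\frac\pi2R\Theta\cdot\frac\pi2R\omega_j\le\sigma c_n\Theta.$$

Next, $e_k'$ is a multiple of $(1,Q_k)$, where $Q_k=\lambda P_{k-1}+(1-\lambda)P_k$ and
$$\frac{\lambda}{1-\lambda}=\frac{\rho_{k-1}\sqrt{1+|P_k|^2}}{\rho_k\sqrt{1+|P_{k-1}|^2}}.$$
This ratio tends to 1 by (11), so $\lambda$ and $1-\lambda$ are at least $\frac7{15}$ for large $k$. We show that
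$$|P_n-Q_k|^2\ge5\eta\Delta_{n+1}+6\sigma\Theta^*. \tag{16}$$

*Case $\Theta\le2$.* Both for $k\ge n+2$ and for $k\le n-1$, (12) and the monotonicity of $\{\Delta_n\}$ give
$$|P_n-P_{k-1}|^2\ge15\eta\Delta_k,\qquad|P_n-P_k|^2\ge15\eta\Delta_{n+1}.$$
By (12), one of these two squares is also at least $15\kappa\eta\Theta$. Hence the number
$$E=\lambda|P_n-P_{k-1}|^2+(1-\lambda)|P_n-P_k|^2$$
satisfies $E\ge7\eta(\Delta_k+\Delta_{n+1})$ and $E\ge7\kappa\eta\Theta$. Using (11), we get
$$|P_n-Q_k|^2=E-\lambda(1-\lambda)|P_k-P_{k-1}|^2\ge\tfrac57E+\tfrac27E-\tfrac{17}4\eta\Delta_k\ge5\eta\Delta_{n+1}+2\kappa\eta\Theta.$$
This is (16).

*Case $\Theta>2$.* Now $\theta_{k-1}$ and $\theta_k$ lie on one side of $\theta_n$, at distance at least 1 from it. By (11), $t_{k-1}$ and $t_k$ lie on one side of $t_n$, at distance at least $15\eta$ from it. Comparing the last coordinates, we find
$$|P_n-Q_k|\ge\frac{15\eta}{100(2+t_n)^2}.$$
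For $n\in I_i$ we have $t_n\le\theta_n\le i$, whereas $\Delta_{n+1}=O(4^{-i})$. So (16) holds for large $n$.

Since $\|e_k'\|\le1$, we have $(x_n,e_k')^2\le\rho_n^2\cos^2\varphi(P_n,Q_k)$. Also, $g_{n+1}^2\sim4\eta\rho_n^2\Delta_{n+1}$ and $2\rho_nc_n\sim4\rho_n^2$. Thus (5), (8), (15) and (16) yield, for large $n$,
$$\begin{aligned}a_{n+1}^2-(x_n,e_k')^2&\ge0.99\rho_n^2\,(5\eta\Delta_{n+1}+6\sigma\Theta^*)-g_{n+1}^2\\&>2\rho_n\sigma c_n\Theta^*\ge2\rho_n|(z_n,e_k'')|.\end{aligned}$$
Dividing by $a_{n+1}+|(x_n,e_k')|\le2\rho_n$, we obtain $a_{n+1}>|(x_n,e_k')|+|(z_n,e_k'')|$. This proves (14).

**5. The example.** Let $D=\{\pm e_k:\ k>M\}$, and let $H$ be the closed span of $D$. Put
$$f=r_M+S_Me_{M+1},\qquad e_1=\dots=e_M=e_{M+1},$$
so that $r_n=r_M+(S_M-S_n)e_{M+1}$ for $0\le n\le M$ (with $S_0=0$). The vectors $r_n$ tend weakly to zero and $f-r_n\in\operatorname{span}D$. Hence $f\in H$.

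By (13) and (14), for $n\ge M$ the vector $e_{n+1}$ is the only maximizer of $(r_n,\cdot)$ on $D$. This remains true for $n<M$, because adding a positive multiple of $e_{M+1}$ to $r_M$ increases the inner product with $e_{M+1}$ the most. So $\sum c_ne_n$ is the unique realization, both for the ordinary expansion and in the exhaustion $D_n=\{\pm e_1,\dots,\pm e_n\}$. It does not converge to $f$, as $\|r_n\|\ge R$.

For $n\le M$ the span of $e_1,\dots,e_n$ is a line. For $n\in I_j$, $j>J$, it lies in the subspace
$$L_j=X\oplus\operatorname{span}\{u_J,\dots,u_j\},\qquad\dim L_j=19+j-J. \tag{17}$$
Since $N_\delta(n)\ge j-1$ and $J\ge C+20$, this dimension is at most $N_\delta(n)-C$. Theorem 2.1 is proved. □

## 4 Proof of Theorem 2.2

Fix a realization in an exhaustion, and put $a_n=(r_{n-1},e_n)\ge0$. The proof rests on three lemmas. The first one builds on the monotone quantity found in [4, Lemmas 4.2 and 4.3].

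**Lemma 4.1.** *Under condition (1), the norms $\|r_n\|$ have a finite limit $h$, and $r_n$ tends weakly to zero.*

**Proof.** Define $h_n\ge0$ by
$$h_n^2=\|r_{n-1}\|^2-a_n^2=\|r_n\|^2-(a_n-c_n)^2.$$
Since $\pm e_n\in D_{n+1}$, we have $a_{n+1}\ge|a_n-c_n|$, and so $h_{n+1}\le h_n$. Let $h=\lim h_n$. Then $\|r_n\|\ge h$ for all $n$.

If $a_n<c_n$, then $\|r_n\|^2\le h_n^2+c_n^2$. Otherwise
$$\|r_n\|^2\le\|r_{n-1}\|^2-c_na_n. \tag{18}$$
If the first alternative occurs infinitely often, these two bounds give $\limsup\|r_n\|\le h$. If it does not, then $\|r_n\|$ eventually decreases and $\sum c_na_n<\infty$. Then $\liminf a_n=0$, and again $\|r_n\|\to h$.

In both cases $a_n^2=\|r_{n-1}\|^2-h_n^2\to0$. Every $e\in D$ belongs to $D_n$ for large $n$, so $|(r_{n-1},e)|\le a_n\to0$. Weak convergence follows, since $\{r_n\}$ is bounded and $\operatorname{span}D$ is dense. □

The next lemma pairs a remainder with partial sums of the expansion. The proofs in [2,4] do this for the current partial sum, and we need the earlier ones.

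**Lemma 4.2.** *Let (1) hold and let $\delta>0$. For all sufficiently large $n$ and every $T>0$ with $c_n^*T\le\delta$, there is an index $s\ge n$ such that $S_s\le S_n+T$ and*
$$|(r_s,f-r_k)|\le\delta S_k/T\qquad(1\le k\le s).$$

**Proof.** Let $l$ be the first index with $S_l>S_n+T$. Suppose that $a_i>\delta/T$ for all $n<i\le l$. Then $a_i\ge c_i$ for these $i$, and (18) gives $\|r_n\|^2-\|r_l\|^2\ge\delta$. By Lemma 4.1, this is impossible for large $n$.

Hence $a_{s+1}\le\delta/T$ for some $n\le s<l$. It remains to note that $f-r_k=\sum_{i\le k}c_ie_i$ and that $\pm e_i\in D_{s+1}$ for $i\le s$. □

**Lemma 4.3.** *Let (1) hold, $\gamma>0$ and $h>0$. Then there exist $\tau\in(0,\frac12]$, $\delta\in(0,\gamma\tau/2]$, $b>0$, $j_0\in\mathbb N$ and indices $s_j$ $(j\ge j_0)$ with $S_{s_j}\le2T_j$ such that the vectors $y_j=f-r_{s_j}$ satisfy*
$$\Big\|\sum_{k=j_0}^l\zeta_k\tau^ky_k\Big\|\ge b\,\tau^l\max_k|\zeta_k| \tag{19}$$
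*for all $l\ge j_0$ and all real $\zeta_k$.*

**Proof.** Let $B=\sup_n(\|r_n\|+\|f-r_n\|)$. Choose first $\tau\le\frac12$ and then $\delta\le\gamma\tau/2$ so small that
$$2B^2\tau\le h^2/8,\qquad 4\delta/\tau\le h^2/8.$$
By (2),
$$T_k\le(\tau/2)^{l-k}\,T_l\qquad(k\le l). \tag{20}$$

For large $j$, let $s_j$ be the index given by Lemma 4.2 for $n=n_j$ and $T=T_{j-1}$. Then $S_{s_j}\le2T_j<T_{j+1}$, so $n_j\le s_j<n_{j+1}$. By Lemma 4.1, $(r_{s_j},y_j)\to-h^2$. Hence, if $j_0$ is large enough, then for $j,k\ge j_0$
$$\begin{aligned}|(r_{s_j},y_k)|&\le2\delta T_k/T_{j-1}\le2\delta(\tau/2)^{j-1-k}&&(k<j),\\|(r_{s_j},y_k)|&\ge h^2/2&&(k=j),\\|(r_{s_j},y_k)|&\le B^2&&(k>j).\end{aligned}$$

Let $y$ be the sum in (19). We may assume that $\max_k|\zeta_k|=|\zeta_j|=1$. Then
$$B\|y\|\ge|(r_{s_j},y)|\ge\tau^j\Big(\frac{h^2}2-\frac{4\delta}\tau-2B^2\tau\Big)\ge\tau^l\,\frac{h^2}4.$$
This is (19) with $b=h^2/(4B)$. □

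Now suppose that the realization does not converge to $f$, that is, $h>0$. Take $\delta$ and $j_0$ from Lemma 4.3. By (19), the vectors $y_j$ are linearly independent.

If $N_\delta(n)=l+1>j_0$, then $s_j<n_{j+1}\le n$ for $j_0\le j\le l$. So $y_{j_0},\dots,y_l$ lie in $\operatorname{span}\{e_1,\dots,e_n\}$, and this span has dimension at least $N_\delta(n)-j_0$. For the remaining $n$ this bound is trivial. Theorem 2.2 is proved. □

**Remark 4.4.** If (1) holds and $\gamma=0$, then all realizations in all exhaustions converge to $f$.

**Proof.** For every $\delta>0$ there are arbitrarily large $n$ with $c_n^*S_n\le\delta$. Lemma 4.2 with $T=S_n$ and $k=s$ gives $\|r_s\|^2\le|(r_s,f)|+2\delta$ for arbitrarily large $s$. By Lemma 4.1, $h^2\le2\delta$. Hence $h=0$. □

## 5 Generalization

The same arguments apply to ordinary expansions if exact dimension is replaced by approximate dimension. The $m$th Kolmogorov width of a dictionary is
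$$w_m(D)=\inf_{\dim L\le m}\ \sup_{e\in D}\operatorname{dist}(e,L),$$
where $L$ runs over the subspaces of $H$. The next theorem extends the finite-dimensional convergence theorems of [3,5], in the case of weakness parameter 1. We write $T_j(\delta)$ to show the dependence of $T_j$ on $\delta$.

**Theorem 5.1.** *Let $\{c_n\}$ satisfy (1), let $\gamma>0$, and let $\varepsilon_m>0$. The condition $w_m(D)=O(\varepsilon_m)$ guarantees convergence (of ordinary expansions, and of expansions in any exhaustion) if*
$$\liminf_{m\to\infty}\varepsilon_mT_{m+i}(\delta)=0\quad\text{for all }i\in\mathbb N\text{ and }\delta\in(0,\gamma/4]. \tag{21}$$
*For regular $\{c_n\}$, condition (21) is also necessary, already for ordinary expansions.*

**Proof.** 1. Suppose that some realization does not converge to $f$, and apply Lemma 4.3. Let $\dim L\le m$, let $w=\sup_{e\in D}\operatorname{dist}(e,L)$, and put $l=j_0+m$. There are numbers $\zeta_{j_0},\dots,\zeta_l$ with $\max|\zeta_k|=1$ such that $y=\sum\zeta_k\tau^ky_k$ is orthogonal to $L$.

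Since $\operatorname{dist}(y_k,L)\le wS_{s_k}\le2wT_k$, (19) and (20) give
$$b\tau^l\le\|y\|=\operatorname{dist}(y,L)\le2w\sum_{k=j_0}^l\tau^kT_k\le4w\tau^lT_l.$$
Thus $w_m(D)\ge b/(4T_{m+j_0})$ for all $m$. This is incompatible with $w_m(D)=O(\varepsilon_m)$ and (21).

2. Let $\{c_n\}$ be regular, and let (21) fail for some $i$ and $\delta$. Take the example of Section 3 with $J\ge i+18$. For $j>J$, the subspace $L_j$ from (17) contains every $e_k$ with $k\le n_j$. For $k>n_j$ we have
$$\operatorname{dist}(e_k,L_j)\le\|e_k''\|\le\tfrac\pi2R\,\omega_{j+1}\le3R/T_{j+1}.$$
Projecting $L_j$ onto $H$ does not increase these distances. So for $m\ge20$
$$w_m(D)\le\frac{3R}{T_{m+J-18}}\le\frac{3R}{T_{m+i}}=O(\varepsilon_m),$$
while the ordinary expansion of $f$ does not converge to $f$. □

By the estimates in the proof of Corollary 2.4, condition (21) takes the following forms:

- for $c_n=n^{-1/2}$, it is $\liminf\varepsilon_m^{1/m}=0$;
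- for $c_n=n^{-\alpha}$, $0<\alpha<\frac12$, it is $\limsup\mu^{-m}\ln(1/\varepsilon_m)=\infty$, where $\mu=\frac1\alpha-1$.

In particular, for these coefficients precompactness of the dictionary does not guarantee convergence, and neither does geometric decay of its widths with any fixed ratio.

## 6 Conclusion

An exhaustion does more than make the selection of elements constructive. If it grows slowly enough, at a rate determined by the coefficients alone, it reduces the requirements on the coefficients to $c_n\to0$ and $\sum c_n=\infty$. For regular coefficients the admissible growth of $\dim\operatorname{span}D_n$ is now known exactly.

Two questions remain open. We do not know whether Theorem 2.1 holds for all monotone coefficients with $\gamma>0$. Also, our positive result applies when $D_n$ consists of at most $d_n$ pairs $\pm e$, but the sets $D_n$ in our example contain about $n$ pairs. So the criterion is sharp for dimension, and we do not know whether it is sharp for cardinality.

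## References

[1] V. N. Temlyakov, *Greedy expansions in Banach spaces*, Adv. Comput. Math. **26** (2007), no. 4, 431–449.

[2] V. N. Temlyakov, *Greedy algorithms with prescribed coefficients*, J. Fourier Anal. Appl. **13** (2007), no. 1, 71–86.

[3] Ar. R. Valiullin, Al. R. Valiullin, and V. V. Galatenko, *Greedy expansions with prescribed coefficients in Hilbert spaces*, Int. J. Math. Math. Sci. **2018** (2018), 4867091.

[4] Ar. R. Valiullin and Al. R. Valiullin, *Sharp conditions for the convergence of greedy expansions with prescribed coefficients*, Open Math. **19** (2021), 1–10.

[5] A. Oliaro, L. Tomatis, Al. R. Valiullin, and Ar. R. Valiullin, *Greedy expansions with prescribed coefficients in Hilbert spaces for special classes of dictionaries*, Constr. Approx. (2024), arXiv:2209.03091.

[6] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist. **36** (2008), no. 1, 64–94.

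[7] E. D. Livshitz and V. N. Temlyakov, *On the convergence of a weak greedy algorithm*, Proc. Steklov Inst. Math. **232** (2001), 229–239.

[8] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.
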